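\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}

\title{A Linear Distortion Theorem for Dynamic Monotone Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Online algorithms often work with a tree representation of a metric space whose points arrive and depart over time.
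  Coester and Huang proposed maintaining such a representation monotonically, so that the embedded distance between two surviving points never increases.
  When at most $\ell$ points are present at once, they placed the optimal expected distortion between $\Omega(\ell)$ and $O(\ell\log\ell)$.
  In this paper, we close this gap by proving that the optimal distortion is $\Theta(\ell)$.
  Our embedding works in every metric space and needs no knowledge of $\ell$.
  Moreover, its distortion at any time is linear in the number of points present \emph{at that time}, however many were present before.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Hierarchical representations of metric data are a basic tool in both clustering and algorithm design.
Every metric on $n$ points can be approximated by a random ultrametric with distortion $O(\log n)$~\cite{Bar96,FRT04}, which reduces many problems on general metrics to problems on trees.
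When points arrive and depart, though, the representation cannot simply be recomputed, since an online algorithm has already acted on the old one.
Coester and Huang~\cite{CH26} showed that many online algorithms tolerate any update that only \emph{decreases} embedded distances.
For sequences with at most $\ell$ points present at once, they gave such an embedding with distortion $O(\ell\log\ell)$, along with a lower bound of $\Omega(\ell)$.
They matched the lower bound in normed spaces of constant dimension, leaving the case of general metrics open.

We settle this case, and one step of our proof resembles an idea in the impossibility theorem of Roddenberry, Zhu, and Segarra~\cite{RZS21}.
They include a small subnetwork in a large network, and then collapse the large network back onto it.
An embedding that is monotone along both maps is pinned to its value on the subnetwork, and so is unaware of everything else.
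For node embedding, this unawareness is a defect.
For dynamic embedding, it is what we need, since the embedding has to forget how complicated the metric used to be.
We arrange that, with high probability, the current clustering is unchanged by a random collapse onto a small subnetwork.
We then merge clusters on the subnetwork alone, and pull the result back.

\section{Preliminaries}
\label{sec:prelim}

Let $(X,d)$ be a metric space.
An \emph{update sequence} is a finite sequence $\emptyset=L_0,L_1,L_2,\ldots$ of subsets of $X$, each obtained from the previous one by the arrival or departure of one point.
Its \emph{width} is $\max_t|L_t|$.
We treat each arrival as creating a new \emph{node}, even if the same point of $X$ has appeared before, and call the nodes of $L_t$ \emph{alive} at time $t$.
Thus, each node is alive during an interval of times.
We write $V_t$ for the set of nodes that have arrived by time $t$, and $V$ for the set of all nodes.

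An \emph{ultrametric} is a metric $\phi$ satisfying $\phi(u,v)\leq\max\{\phi(u,w),\phi(w,v)\}$.
If any two distinct nonzero values of $\phi$ differ by a factor of at least $2$, it is called a \emph{$2$-hierarchically well-separated tree} ($2$-HST).
A \emph{dynamic embedding procedure} is a randomized rule that outputs an ultrametric $\phi_t$ on $L_t$ at each time $t$, having seen only the first $t$ updates.
As in~\cite{CH26}, the update sequence does not depend on the random choices of the procedure, and running time is not restricted.

A set is \emph{$\eta$-separated} if all of its pairwise distances exceed $\eta$.
The \emph{components} of a finite metric space are the connected components of the graph joining points at distance at most $1$.
Notice that distinct components are at distance greater than $1$.

\section{Main Result}
\label{sec:main}

We ask three things of a dynamic embedding procedure, following the model of~\cite{CH26}.
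First, a solution computed in the ultrametric should cost no more when it is carried back to the original space.

\begin{property}[Domination]
  A procedure is \emph{dominating} if $\phi_t(u,v)\geq d(u,v)$ always holds for all $t$ and all $u,v\in L_t$.
\end{property}

Second, an update should not pull apart nodes that have already been placed close together.
This is a version, in time, of the consistency property of~\cite{RZS21}.

\begin{property}[Monotonicity]
  A procedure is \emph{monotone} if $\phi_t(u,v)\leq\phi_{t-1}(u,v)$ always holds for all $t$ and all $u,v\in L_{t-1}\cap L_t$.
\end{property}

Finally, the embedded distances should not be too large on average, no matter how long the sequence runs.

\begin{property}[Linear distortion]
  A procedure has \emph{distortion} at most $D$ on an update sequence if $\E\,\phi_t(u,v)\leq D\,d(u,v)$ for all $t$ and all $u,v\in L_t$.
  It has \emph{linear distortion} if its distortion is $O(\ell)$ on all sequences of width $\ell$.
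\end{property}

Our main result is that these three properties are compatible.

\begin{theorem}\label{thm:main}
  There is a dominating and monotone dynamic embedding procedure with linear distortion.
  More precisely, there is an absolute constant $c$ such that, for every update sequence in every metric space, each $\phi_t$ is a $2$-HST and
  \begin{equation}
    \E\,\phi_t(u,v)\leq c\,|L_t|\,d(u,v)\qquad\text{for all } u,v\in L_t.
  \end{equation}
  The procedure is given neither the width nor the length of the sequence.
\end{theorem}

The proof is in Section~\ref{sec:proof}.
Together with the lower bound of Section~\ref{sec:lower}, Theorem~\ref{thm:main} shows that the optimal distortion for width $\ell$ is $\Theta(\ell)$.
In particular, general metrics are no harder than the real line, up to a constant factor.

\begin{remark}
  The procedure only reads distances between nodes that are alive at the same time, so it does not need to know $X$.
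  We make no claim about its running time, and the constant $c$ given by our proof is very large.
\end{remark}

\section{Examples}
\label{sec:example}

Arrivals and departures are each easy to handle alone.
We illustrate this with two procedures that fail to be monotone for opposite reasons.

\subsection{Single-Linkage Embedding}

Suppose that the width $\ell\geq3$ is known.
The \emph{single-linkage procedure} sets
\begin{equation}
  \phi_t(u,v)=(\ell-1)\min_{u=x_0,\ldots,x_m=v}\ \max_{1\leq i\leq m}d(x_{i-1},x_i),
\end{equation}
where the minimum is over paths in $L_t$.

\begin{prop}
  The single-linkage procedure is dominating and has linear distortion.
  It is monotone at arrivals, but not at departures.
\end{prop}

\begin{proof}
  \textit{Domination.}
  An optimal path may be taken to have at most $\ell-1$ steps, so this follows from the triangle inequality.

  \parheading{Linear distortion.}
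  The one-step path gives $\phi_t(u,v)\leq(\ell-1)d(u,v)$.

  \parheading{Monotonicity.}
  An arrival only adds paths, which is a case of the consistency of single linkage~\cite[Proposition~1]{RZS21}.
  On the other hand, removing $1$ from $\{0,1,2\}\subset\mathbb{R}$ doubles the embedded distance between $0$ and $2$.
\end{proof}

\subsection{Ring Embedding}

Our second example applies standard random rounding to the distances from each node.
Draw $\theta$ uniformly from $(0,1)$, and let $\Gamma=\{e^{n+\theta}:n\in\bbZ\}$.
For $w\neq y$, let $\rho_y(w)$ be $d(w,y)$ rounded up to $\Gamma$, and put $\rho_y(y)=0$.
For distinct $u,v\in L_t$, the \emph{ring procedure} sets
\begin{equation}
  \phi_t(u,v)=\max_{y\in L_t:\ \rho_y(u)\neq\rho_y(v)}\ \max\{\rho_y(u),\rho_y(v)\}.
\end{equation}
The contribution of each $y$ satisfies the ultrametric inequality, and hence so does $\phi_t$.

\begin{prop}
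  The ring procedure is dominating and has linear distortion.
  It is monotone at departures, but not at arrivals.
\end{prop}

\begin{proof}
  \textit{Domination.}
  Take $y=u$.

  \parheading{Linear distortion.}
  The contribution of $y$ is at most $e$ times the sum of the points of $\Gamma$ between $d(u,y)$ and $d(v,y)$.
  This sum has expectation $|d(u,y)-d(v,y)|$, so $\E\,\phi_t(u,v)\leq e|L_t|d(u,v)$.

  \parheading{Monotonicity.}
  A departure only removes a term from the maximum.
  On the other hand, the embedded distance in $\{0,1\}\subset\mathbb{R}$ is at most $e$, and the arrival of the point $10$ raises it to at least $10$ whenever $\Gamma$ meets $[9,10)$.
\end{proof}

\section{Coester and Huang's Lower Bound}
\label{sec:lower}

Coester and Huang~\cite[Theorem~1.5]{CH26} proved that distortion $\Omega(\ell)$ is necessary, even on the line and even if the sequence is known in advance.
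We include a short proof of their result so that both sides of the bound can be checked here.

\begin{prop}[Coester and Huang]\label{prop:lower}
  For each $\ell\geq2$, there is an update sequence of width $\ell$ in $\mathbb{R}$ on which every dominating and monotone procedure has distortion at least $\ell/2$.
\end{prop}

\begin{proof}
  Put $m=\ell-2$, insert $0$ and $1$, and \emph{visit} $[0,1]$ as follows.
  To visit an interval longer than $2^{-m}$, insert its midpoint, visit its two halves in turn, and delete the midpoint.
  To visit an interval $I$ of length $2^{-m}$, simply record the current embedded distance $x_I$ between its endpoints.
  This sequence has width $\ell$.

  By induction, using monotonicity and the ultrametric inequality, the embedded distance between $a$ and $b$ at the end of the visit to $[a,b]$ is at most $\max_{I\subseteq[a,b]}x_I$.
  By domination, each of the $2^i$ visited intervals of length $2^{-i}$ then contains some $I$ with $x_I\geq2^{-i}$.
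  Therefore,
  \begin{equation}
    \sum_I x_I=\int_0^\infty|\{I:x_I\geq x\}|\,dx\geq 2^{-m}2^m+\sum_{i=0}^{m-1}2^{-i-1}2^i=\frac{\ell}{2}.
  \end{equation}
  The lengths of the intervals $I$ sum to $1$, so taking expectations completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

As in~\cite{Bar96,CH26}, we build the ultrametric from one partition for each scale $s\in2^{\bbZ}$, whose clusters have diameter $O(s)$ and are never split.
Until Section~\ref{sec:assemble}, we work at the scale $s=1$.

The construction has levels $j=1,2,\ldots$.
Higher levels handle more complicated alive sets and use smaller clusters.
They separate nearby nodes more often, but an alive set can be complicated at only a few scales.
The difficulty comes when the alive set simplifies, and small clusters must be merged into larger ones.
Rounding each level directly to the next would lose a logarithmic factor every time, and these losses would accumulate.
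Collapsing onto a small subnetwork prevents this.

We begin with two reductions.
If the alive set becomes empty we restart, so assume that $L_t\neq\emptyset$ for $t\geq1$.
Next, form the graph on $V$ that joins two nodes by an edge of length $d(u,v)$ whenever they are alive at a common time.
\emph{From here on, $d$ denotes the shortest-path metric of this graph.}
By the triangle inequality, this does not change the metric on any $L_t$.
No edge joins $V_t\setminus L_t$ to $V\setminus V_t$, so
\begin{equation}\label{eq:separator}
  d(w,V_t)=d(w,L_t)\quad\text{if $w$ is alive at some time $t'\geq t$.}
\end{equation}
For the same reason, a path that leaves $V_t$ and returns does so through nodes of $L_t$, and can be shortcut.
Thus, the restriction of $d$ to $V_t$ is known at time $t$.

\subsection{Random Collapses}

All of our rounding uses the following device of Calinescu, Karloff, and Rabani~\cite{CKR05}.

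\begin{defn}
  Suppose that each node $w$ has finitely many real \emph{scores} $a_i(w)$, with $\max_i a_i(w)\geq1$.
  A \emph{race} draws a threshold $\theta$ and a priority for each index $i$, all independent and uniform in $(0,1)$.
  The \emph{winner} at $w$ is the index of smallest priority among those with $a_i(w)>\theta$.
\end{defn}

The next two lemmas are standard~\cite{CKR05,LN05}, and we prove the forms we need in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:race}
  Suppose that at most $M$ indices have a positive score somewhere on a set $S$, and that each score varies by at most $\delta$ on $S$.
  Then the winner is nonconstant on $S$ with probability at most $(1+\ln M)\delta$.
\end{lemma}

\begin{lemma}\label{lem:collapse}
  For nonempty $Z\subseteq V$, there is a random map $r:V\to Z$ such that $r(w)$ is computed from the distances between $w$ and $Z$, we always have $d(w,r(w))\leq2d(w,Z)$, and for every $S\subseteq V$,
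  \begin{equation}
    \E\diam r(S)\leq27(1+\ln|Z|)\diam S.
  \end{equation}
\end{lemma}

Notice that $r$ fixes $Z$ pointwise.
The inclusion of $Z$ and the collapse $r$ play the roles of the two maps in the proof of~\cite[Theorem~1]{RZS21}.

\subsection{Epochs}

Let $\Delta_1$ be a sufficiently small power of $2$, and for $j\geq1$ put
\begin{equation}
  \Delta_{j+1}=\Delta_j^5,\qquad K_j=\Delta_{j+1}^{-2},\qquad\eta_j=\Delta_{j+2},\qquad p_j=\ln(1/\Delta_j).
\end{equation}
We then have $100\Delta_j\leq1$, $70\Delta_{j+1}\leq\Delta_j$, $4K_j+2\leq1/\eta_j$, and $1+\ln(2K_j+1)\leq11p_j$.
The value of $\Delta_1$ is fixed in the proof of Lemma~\ref{lem:split}.

\begin{defn}
  A set is \emph{$j$-sparse} if it does not contain $K_j$ nodes whose pairwise distances all lie in $(\eta_j,1/\eta_j]$.
  A time $t\geq1$ is \emph{$j$-calm} if $L_t$ is $i$-sparse for every $i\geq j$.
\end{defn}

A $j$-calm time is also $(j+1)$-calm, and every time is $j$-calm once $K_j$ exceeds the width.
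Moreover, each component of a $j$-sparse set has diameter at most $2K_j$.
Otherwise, following a chain with steps of length at most $1$ from a suitable node $x$, we could pick a node whose distance from $x$ lies in $[2i,2i+1)$ for each $0\leq i<K_j$.
These nodes would have pairwise distances in $(1,4K_j]$, contradicting sparsity.

Fix $j$, let $t_1<t_2<\cdots$ be the $j$-calm times, and put $t_0=0$.
We call the interval $(t_{g-1},t_g]$ \emph{epoch $g$}.
If the last epoch is unfinished, we give it $t_g=\infty$ and put $V_\infty=V$.
Our first task is to assign each node to an epoch, so that nearby nodes usually agree.
The bound must not depend on the number of epochs.

\begin{lemma}\label{lem:epoch}
  There is a random map $G$ from nodes to epochs, with $G(w)$ determined when $w$ arrives, such that:
  \begin{enumerate}
    \item[(i)] If $G(w)=g$ and $w$ is alive at some time $t\geq t_g$, then $d(w,L_{t_g})\leq15\Delta_j$.
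    \item[(ii)] If $d(w,V_{t_g})\leq\Delta_j$, then $G(w)\leq g$.
    \item[(iii)] For every $S\subseteq V$, the map $G$ is nonconstant on $S$ with probability at most $11p_j\diam(S)/\Delta_j$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We drop the subscript $j$.
  Put $f_g(w)=d(w,V_{t_g})/\Delta$, with $f_0=\infty$ and $f_\infty=0$, so that $f_g(w)$ is nonincreasing in $g$.
  An \emph{item} is a pair $(g,C)$, where $g$ is a finished epoch and $C$ is a component of $L_{t_g}$.
  We say that it \emph{serves} $w$ if
  \begin{equation}
    f_{g-1}(w)\geq4\qquad\text{and}\qquad d(w,C)\leq14\Delta.
  \end{equation}

  \parheading{Discarding items.}
  A \emph{prospective node} at time $t$ is a node that is alive at some time $t'\geq t$ in some continuation of the first $t$ updates.
  Here, a continuation is any update sequence, in any metric space, that agrees with ours on these updates and on the distances within $L_1,\ldots,L_t$.
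  The distances of a prospective node are measured in its own continuation.
  Recall that all continuations induce the same metric on $V_t$.

  Put $\cF_0=\emptyset$.
  At time $t_h$, add all items $(h,C)$ to $\cF_{h-1}$.
  The resulting family serves every prospective node $w$ at time $t_h$ with $f_h(w)<4$.
  Indeed, if $f_{h-1}(w)<4$, then $\cF_{h-1}$ serves $w$ by induction, and otherwise a new item serves it by~\eqref{eq:separator}.
  Let $\cF_h$ be an inclusion-minimal subfamily that serves all such nodes, chosen by a fixed deterministic rule.
  Let $e(g,C)$ be the least $h\geq g$ with $(g,C)\notin\cF_h$, or $\infty$ if there is none.
  A discarded item never returns.

  \parheading{Few items remain near any node.}
  We claim that for any $w_0\in V$, at most $2K$ items $(g,C)\in\cF_h$ satisfy $d(w_0,C)\leq16\Delta$.
  By minimality, each such item is the only one in $\cF_h$ to serve some prospective node $w$ with $f_h(w)<4$.
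  Choose $y\in L_{t_h}$ with $d(w,y)<4\Delta$.
  Then $d(y,w_0)\leq18\Delta+\diam C+16\Delta\leq2K+1$.
  The chosen nodes $y$ therefore form a set of diameter at most $1/\eta$.
  By sparsity, a maximal $\eta$-separated subset of them has fewer than $K$ elements.

  If the claim fails, then, there are a node $z\in L_{t_h}$ and three items $(g_i,C_i)$ whose prospective nodes $w_i$ all satisfy $d(w_i,z)\leq5\Delta$.
  It follows that $d(w_k,C_i)\leq24\Delta<1/2$ for all $i,k$.
  Since distinct components are more than $1$ apart, the epochs $g_i$ are distinct, and $d(w_k,C_i)=\Delta f_{g_i}(w_k)$.
  Say that $g_1<g_2<g_3$.
  The second item does not serve $w_1$, although $f_{g_2}(w_1)\leq f_{g_1}(w_1)\leq14$.
  Hence $f_{g_2}(w_1)\leq f_{g_2-1}(w_1)<4$, which gives $f_{g_2}(z)<9$.
  The second item does not serve $w_3$ either, although $f_{g_2-1}(w_3)\geq f_{g_3-1}(w_3)\geq4$.
  Hence $f_{g_2}(w_3)>14$, which gives $f_{g_2}(z)>9$.
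  This contradiction proves the claim.

  \parheading{Scores.}
  Write $\clip(x)=\min\{1,\max\{0,x\}\}$, and define
  \begin{equation}\label{eq:scores}
    a_g(w)=
    \begin{cases}
      \clip\big(f_{g-1}(w)-3\big) & w\in V_{t_g},\\[2pt]
      \max_C\ \clip\big(\min\{f_{g-1}(w)-3,\ 15-d(w,C)/\Delta,\ 1-f_{e(g,C)}(w)\}\big) & w\notin V_{t_g},
    \end{cases}
  \end{equation}
  where $C$ ranges over the components of $L_{t_g}$.
  Both expressions are $(1/\Delta)$-Lipschitz, and they agree on $L_{t_g}$.
  Since no edge joins $V_{t_g}\setminus L_{t_g}$ to $V\setminus V_{t_g}$, the function $a_g$ is $(1/\Delta)$-Lipschitz on $V$.

  Suppose that $w$ arrives in epoch $h$.
  Then $f_i(w)=0$ for all $i\geq h$, so $a_g(w)=0$ for $g>h$, and every score of $w$ is known on arrival.
  If $f_{h-1}(w)\geq4$, then $a_h(w)=1$.
  Otherwise, some $(g,C)\in\cF_{h-1}$ serves $w$, and $e(g,C)\geq h$ gives $a_g(w)=1$.
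  We may thus define $G(w)$ to be the winner of a race with these scores.
  Statements (i) and (ii) follow from~\eqref{eq:scores}, since the winner has a positive score.

  For (iii), we may assume that $\diam S\leq\Delta$.
  Pick $w_0\in S$, and let $h$ be least with $f_h(w_0)\leq2$.
  Suppose that $a_g(w)>0$ for some $w\in S$.
  Then $f_{g-1}(w_0)>2$, so $g\leq h$.
  If $g<h$, then $f_g(w)>1$, and the second case of~\eqref{eq:scores} applies.
  It gives a component $C$ with $d(w_0,C)\leq16\Delta$ and $f_{e(g,C)}(w_0)<2$.
  The latter forces $e(g,C)\geq h$, so $(g,C)\in\cF_{h-1}$.
  By the claim, at most $2K+1$ epochs have a positive score on $S$, and Lemma~\ref{lem:race} gives (iii).
\end{proof}

\subsection{Labels}

We now define the \emph{level-$j$ scheme}, which gives each $w\in L_t$ a label $\lambda_t(w)$.
It uses the map $G$ of Lemma~\ref{lem:epoch} and two copies of the level-$(j+1)$ scheme, all three independent.
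Both copies run on the entire update sequence.
We call them the \emph{primary} and the \emph{reserve} copy, and mark their labels with one and two primes, respectively.

Let $w\in L_t$ and $g=G(w)$.
We say that $w$ is \emph{settled} at time $t$ if $t_g\leq t$.
In that case, by Lemma~\ref{lem:epoch}(i), there is a unique component $C$ of $L_{t_g}$ with $d(w,C)\leq15\Delta_j$.
The label of $w$ is
\begin{equation}\label{eq:label}
  \lambda_t(w)=
  \begin{cases}
    \Lambda(w):=\big(g,C,Q_{g,C}(w)\big) & \text{if $w$ is settled},\\
    \big(g,\lambda'_t(w),\lambda''_t(w)\big) & \text{otherwise},
  \end{cases}
\end{equation}
where $Q_{g,C}$ is defined below.
The label of a settled node never changes.
By Lemma~\ref{lem:epoch}(ii),
\begin{equation}\label{eq:settled}
  \text{if $\tau\leq t$ is $j$-calm, $w\in L_t$, and $d(w,L_\tau)\leq\Delta_j$, then $w$ is settled at time $t$.}
\end{equation}
In particular, all alive nodes are settled at a $j$-calm time, both in this scheme and in its two copies.

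We construct $Q_{g,C}$ at time $t_g$.
Let $Z$ be a maximal $\eta_j$-separated subset of $C$, chosen deterministically, so that $|Z|<K_j$ by sparsity.
Using fresh independent randomness, draw
\begin{itemize}
  \item a collapse $r:V\to Z$, as in Lemma~\ref{lem:collapse};
  \item a map $q:Z\to Z$, where $q(x)$ wins a race with scores $a_z(x)=2-d(x,z)/\Delta_j$ for $z\in Z$;
  \item a threshold $\theta$, uniform in $(0,1)$.
\end{itemize}
Call the item $(g,C)$ \emph{trivial} if $t_g=t_{g-1}+1$.
A nontrivial item is \emph{good} if $\Lambda'$ is constant on $\{w\in C:d(w,z)\leq2\eta_j\}$ for every $z\in Z$, and \emph{bad} otherwise.
The collapse moves each node of $C$ by at most $2\eta_j$, so for a good item,
\begin{equation}\label{eq:pinned}
  \Lambda'(r(w))=\Lambda'(w)\qquad\text{for all }w\in C.
\end{equation}
That is, the primary clustering of $C$ is the pullback of its own restriction to $Z$.
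For a good item, let $\pi(z)$ be the oldest node of $Z$ with the same label $\Lambda'$ as $z$.
For any other item, let $\pi$ be the identity on $Z$.
Finally, put
\begin{equation}\label{eq:Q}
  Q_{g,C}(w)=
  \begin{cases}
    \Lambda''(w) & \text{if $(g,C)$ is bad and $d(w,C)<\theta\Delta_{j+1}$},\\
    q(\pi(r(w))) & \text{otherwise}.
  \end{cases}
\end{equation}
Values from different cases of~\eqref{eq:label} or~\eqref{eq:Q} are regarded as different.
In the first case of~\eqref{eq:Q}, the node $w$ is already settled in the reserve copy, by~\eqref{eq:settled} at level $j+1$.
Hence all labels are computed online.

This recursion is finite.
Once $K_j$ exceeds the width seen so far, all items are trivial and all nodes are settled on arrival, so the two copies are never consulted.
A copy that is needed for the first time can be simulated from the start of the sequence.
For the same reason, we may prove the next two lemmas by downward induction on $j$, with the update sequence fixed.

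\begin{lemma}\label{lem:valid}
  In the level-$j$ scheme, if $u,v\in L_t$ and $\lambda_t(u)=\lambda_t(v)$, then $d(u,v)\leq70\Delta_j$.
  If in addition $u,v\in L_{t+1}$, then $\lambda_{t+1}(u)=\lambda_{t+1}(v)$.
\end{lemma}

\begin{proof}
  \textit{Diameter.}
  For unsettled nodes, and in the first case of~\eqref{eq:Q}, this follows by induction.
  In the second case of~\eqref{eq:Q}, we have $d(w,Z)\leq16\Delta_j$ for $w\in\{u,v\}$, so $r$ moves $w$ by at most $32\Delta_j$.
  By induction, $\pi$ moves a node by at most $70\Delta_{j+1}\leq\Delta_j$, and $q$ moves a node by at most $2\Delta_j$.
  Thus, $u$ and $v$ are within $35\Delta_j$ of the same node.

  \parheading{Monotonicity.}
  The two nodes have the same epoch $g$.
  If they are settled at time $t$, their labels do not change, and if they are unsettled at time $t+1$, the claim follows by induction.
  In the remaining case, $t+1=t_g$ and $t$ is not $j$-calm, so the items of epoch $g$ are nontrivial.
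  By induction, $\Lambda'(u)=\Lambda'(v)$ and $\Lambda''(u)=\Lambda''(v)$.
  Since $d(u,v)\leq1$, both nodes lie in the same component $C$ of $L_{t_g}$.
  If $(g,C)$ is bad, both receive their common reserve label.
  If it is good, then~\eqref{eq:pinned} gives $\pi(r(u))=\pi(r(v))$.
\end{proof}

\subsection{Separation Probabilities}

We say that $S\subseteq L_t$ is \emph{split} at time $t$ if $G$ is nonconstant on $S$, or if all nodes of $S$ are settled and $\Lambda$ is nonconstant on $S$.
We prove two bounds together.
The first has an additive error, but its main term does not involve the next level.
The second removes this error by applying the first, one level up, to the separated set $Z$.

\begin{lemma}\label{lem:split}
  In the level-$j$ scheme, for every $t$ and every $S\subseteq L_t$ of diameter $\delta$,
  \begin{align}
    \Pr[S\text{ is split}]&\leq p_j^3\,(\delta+\Delta_{j+1})/\Delta_j,\label{eq:coarse}\\
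    \Pr[S\text{ is split}]&\leq p_j^6\,\delta/\Delta_j\qquad\text{if }|S|=2.\label{eq:fine}
  \end{align}
\end{lemma}

\begin{proof}
  In this proof, implicit constants depend on neither $j$ nor $\Delta_1$.
  We may assume that $\delta\leq\Delta_j$.
  By Lemma~\ref{lem:epoch}(iii), $G$ is nonconstant on $S$ with probability $O(p_j)\delta/\Delta_j$.
  Now condition on an outcome of $G$ that equals $g$ throughout $S$, with $t_g\leq t$.
  Since $31\Delta_j<1$, all nodes of $S$ use the same item $(g,C)$.
  The random objects defining $Q_{g,C}$ are independent of $G$, so it remains to bound the probability that $Q_{g,C}$ is nonconstant on $S$.

  The item is bad only if one of fewer than $K_j$ subsets of $L_{t_g}$, each of diameter at most $4\eta_j$, is split in the primary copy.
  By~\eqref{eq:coarse} at level $j+1$,
  \begin{equation}\label{eq:bad}
    \Pr[(g,C)\text{ is bad}]\leq K_j\,p_{j+1}^3\,\frac{5\Delta_{j+2}}{\Delta_{j+1}}=5p_{j+1}^3\Delta_{j+1}^2.
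  \end{equation}
  The maps $q,\pi,r$ are independent, so Lemma~\ref{lem:race} gives
  \begin{equation}\label{eq:q}
    \Pr[q\circ\pi\circ r\text{ is nonconstant on }S]\leq\frac{11p_j}{\Delta_j}\,\E\diam\pi(r(S)).
  \end{equation}

  \parheading{Arbitrary sets.}
  Since $\pi$ moves each node by at most $70\Delta_{j+1}$, Lemma~\ref{lem:collapse} gives $\E\diam\pi(r(S))\leq O(p_j)\delta+140\Delta_{j+1}$.
  Combining this with~\eqref{eq:bad} and~\eqref{eq:q}, we have
  \begin{equation}\label{eq:total1}
    \Pr[S\text{ is split}]\leq O(p_j^2)\,\frac{\delta+\Delta_{j+1}}{\Delta_j}+5p_{j+1}^3\Delta_{j+1}^2.
  \end{equation}

  \parheading{Pairs.}
  Let $S=\{u,v\}$.
  For distinct $y,z\in Z$, the map $\pi$ can increase their distance only if the item is good and $\Lambda'(y)\neq\Lambda'(z)$, and then by at most $140\Delta_{j+1}$.
  Hence
  \begin{equation}
    \E\,d(\pi(y),\pi(z))
    \overset{(a)}{\leq}d(y,z)+140p_{j+1}^3\big(d(y,z)+\Delta_{j+2}\big)
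    \overset{(b)}{\leq}281p_{j+1}^3\,d(y,z),
  \end{equation}
  where $(a)$ uses~\eqref{eq:coarse} at level $j+1$, and $(b)$ uses $d(y,z)>\eta_j=\Delta_{j+2}$.
  Applying this to $r(u),r(v)$ and using Lemma~\ref{lem:collapse}, we see that~\eqref{eq:q} is at most $O(p_j^5)\delta/\Delta_j$.

  If $q\circ\pi\circ r$ agrees on $u,v$ but $Q_{g,C}$ does not, then the item is bad and one of two further events occurs.
  Either exactly one of $d(u,C),d(v,C)$ is less than $\theta\Delta_{j+1}$, or $S$ is split in the reserve copy at time $t$.
  By~\eqref{eq:fine} at level $j+1$, these events have total probability at most $(1+p_{j+1}^6)\delta/\Delta_{j+1}$.
  They are independent of the item being bad, which depends only on the primary copy.
  Using~\eqref{eq:bad}, we obtain
  \begin{equation}\label{eq:total2}
    \Pr[S\text{ is split}]\leq O(p_j^5)\,\frac{\delta}{\Delta_j}+10p_{j+1}^9\Delta_{j+1}\,\delta.
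  \end{equation}

  Now fix $\Delta_1$ so small that $10p_{j+1}^9\Delta_{j+1}\leq1$ for all $j$, and that $p_1$ exceeds the implicit constants in~\eqref{eq:total1} and~\eqref{eq:total2} by at least $1$.
  These two inequalities then give~\eqref{eq:coarse} and~\eqref{eq:fine}.
\end{proof}

If $u,v\in L_t$ have different labels in the level-$j$ scheme, then either $\{u,v\}$ is split, or both nodes are unsettled and have different labels in one of the two copies.
The latter is impossible when $t$ is $j$-calm.
Unrolling this recursion with~\eqref{eq:fine}, we see that the level-$1$ scheme satisfies
\begin{equation}\label{eq:level1}
  \Pr[\lambda_t(u)\neq\lambda_t(v)]\leq d(u,v)\Bigg(\frac{p_1^6}{\Delta_1}+\sum_{j:\ t\text{ is not $j$-calm}}\frac{2^jp_{j+1}^6}{\Delta_{j+1}}\Bigg).
\end{equation}
From here on, $\Delta_1$ is an absolute constant.

\subsection{Assembling the Ultrametric}
\label{sec:assemble}

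As in~\cite{CH26}, we must avoid paying at scales where the alive set has no distances of the corresponding size.
Call a time $t$ \emph{clear} if no distance in $L_t$ lies in $(1,4]$.
At a clear time, the components of $L_t$ have diameter at most $1$ and are more than $4$ apart.
Notice that time $1$ is clear.

Draw $\theta_0$ uniformly from $(0,1)$, and define a partition $P_t$ of $L_t$ as follows.
If $t$ is clear, its clusters are the components of $L_t$.
Otherwise, let $\tau$ be the last clear time before $t$.
For each component $C$ of $L_\tau$, the nodes $w\in L_t$ with $d(w,C)<\theta_0$ form one cluster.
The remaining nodes are grouped by their level-$1$ labels.

By Lemma~\ref{lem:valid}, every cluster has diameter at most $3$.
Two surviving nodes that share a cluster of $P_{t-1}$ also share a cluster of $P_t$.
Indeed, if $t$ is clear, their distance is at most $3$, and hence at most $1$.
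If $t-1$ is clear and $t$ is not, both are at distance $0$ from the same component of $L_{t-1}$.
If neither time is clear, then $\tau$ is unchanged, and Lemma~\ref{lem:valid} applies.
Finally, let $d(u,v)\leq1$.
Then $P_t$ does not separate $u,v$ at a clear time, and at any other time it does so with probability at most $d(u,v)$ plus the bound in~\eqref{eq:level1}.

For each $s\in2^{\bbZ}$, let $P^s_t$ be the partition obtained by applying this construction to the metric $d/s$.
For distinct $u,v\in L_t$, put
\begin{equation}
  \phi_t(u,v)=6\max\{s\in2^{\bbZ}:P^s_t\text{ separates }u,v\}.
\end{equation}
The pair is separated at every $s<d(u,v)/3$ and at no $s\geq\diam L_t$.
Thus, the maximum exists, only finitely many scales need to be examined, and $\phi_t(u,v)\geq d(u,v)$.
A partition that separates $u,v$ separates any third node from one of them, so $\phi_t$ is an ultrametric, and its values make it a $2$-HST.
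It is monotone because no cluster is ever split.

It remains to bound the distortion.
Fix $t$, and put $k=|L_t|$.
Let $M$ be the number of scales at which $t$ is not clear, and $M_j$ the number at which it is neither clear nor $j$-calm.
We bound the maximum by a sum.
The scales $s<d(u,v)$ contribute at most $12d(u,v)$, and so~\eqref{eq:level1} gives
\begin{equation}\label{eq:sum}
  \E\,\phi_t(u,v)\leq O\Bigg(1+M+\sum_{j\geq1}\frac{2^jp_{j+1}^6}{\Delta_{j+1}}\,M_j\Bigg)d(u,v).
\end{equation}
We count scales with the following refinement of~\cite[Lemma~2.8]{CH26}, proved in Appendix~\ref{app:scales}.

\begin{lemma}\label{lem:scales}
  Let $L$ be a metric space on $k$ points, let $N\geq2$, and let $0<\gamma<1$.
  There are at most $2k(3+\log_2(1/\gamma))/N$ values $s\in2^{\bbZ}$ for which $L$ contains $N$ points whose pairwise distances all lie in $(\gamma s,s]$.
\end{lemma}

Taking $N=2$ and $\gamma=1/4$ bounds $M$.
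Taking $N=K_i$ and $\gamma=\eta_i^2$ shows that $L_t$ fails to be $i$-sparse at $O(kp_{i+1}\Delta_{i+1}^2)$ scales, and summing over $i\geq j$ bounds $M_j$.
We obtain
\begin{equation}\label{eq:counts}
  M\leq5k,\qquad M_j=O\big(kp_{j+1}\Delta_{j+1}^2\big).
\end{equation}
Since $p_{j+1}=5^jp_1$ and $\Delta_{j+1}=e^{-p_{j+1}}$, the series $\sum_j2^jp_{j+1}^7\Delta_{j+1}$ converges.
Substituting~\eqref{eq:counts} into~\eqref{eq:sum} therefore gives $\E\,\phi_t(u,v)=O(k)\,d(u,v)$, which proves the theorem.\hfill$\square$

\section{Relaxations}
\label{sec:relax}

The alive sets in Proposition~\ref{prop:lower} have exponentially large \emph{aspect ratio}, meaning the ratio of the largest distance to the smallest nonzero one.
If we ask for a guarantee only at times when the aspect ratio is moderate, the same procedure has sublinear distortion.
No assumption on earlier times is needed.

\begin{prop}
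  If $L_t$ has $k\geq2$ nodes and aspect ratio $\Phi$, then the procedure of Theorem~\ref{thm:main} satisfies $\E\,\phi_t(u,v)=O\big(k^{2/3}(\log2\Phi)^{1/3}\big)\,d(u,v)$ for all $u,v\in L_t$.
\end{prop}

\begin{proof}
  A scale $s$ at which $t$ is not clear is less than the largest distance in $L_t$, and at least a quarter of the smallest.
  Hence $M_j\leq M\leq3+\log_2\Phi$.
  Taking weighted geometric means with~\eqref{eq:counts}, we have $M=O(M^{1/3}k^{2/3})$ and $M_j=O(M^{1/3}k^{2/3}p_{j+1}\Delta_{j+1}^{4/3})$.
  The claim follows from~\eqref{eq:sum}, since $\sum_j2^jp_{j+1}^7\Delta_{j+1}^{1/3}$ converges.
\end{proof}

\section{Related Work}
\label{sec:related}

Our result draws on work in online embedding and random partitions, and is related to the axiomatic study of clustering.

\parheading{Online tree embeddings.}
Random embeddings into HSTs were introduced by Bartal~\cite{Bar96}, and the optimal offline distortion was obtained in~\cite{FRT04}.
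When points arrive online and their embedded distances are irrevocable, polylogarithmic distortion requires a bound on the aspect ratio~\cite{IMSZ10,BFU20}.
Lee and Sidiropoulos~\cite{LS13} embed graphs of bounded pathwidth, such as the graph used in Section~\ref{sec:proof}, into random trees.
Their targets are general trees, rather than ultrametrics.

\parheading{Monotone embeddings.}
The closest work is~\cite{CH26}, to which the model, the lower bound, and the best previous upper bound known to us are due.
Its bound of $O(\ell\log\ell)$ comes from paying $O(\log\ell)$ at each of $O(\ell)$ scales.
We do not use that bound, but we borrow two ideas from the same paper.
One is to merge clusters at scales that have become irrelevant.
The other is to make a close pair stay separated only when two independent unlucky events occur, which is the purpose of our reserve copy.
That paper also shows that, already at width $3$, no bound independent of the length of the sequence is possible for deterministic procedures or for irrevocable ones.

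\parheading{Random partitions.}
Lemmas~\ref{lem:race} and~\ref{lem:collapse} come from the literature on $0$-extension and Lipschitz extension~\cite{CKR05,LN05}.
Offline, graphs of bounded pathwidth or treewidth admit random partitions whose separation rate is logarithmic in the width~\cite{AGGNT19,FFI24}.
Lemma~\ref{lem:epoch} can be viewed as an online relative of these results.

\parheading{Axiomatic approaches.}
Monotonicity under changes to a dissimilarity appears in Kleinberg's axioms for clustering~\cite{Kle02}.
Carlsson and M\'emoli~\cite{CM10} characterize single linkage using its behavior on two-point spaces and under non-expansive maps.
The pairing of an inclusion with a collapse, used to make an embedding unaware of the rest of the network, appears in~\cite{RZS21}.
There, the collapse is non-expansive and consistency along it is an axiom.
Here, the collapse is Lipschitz in expectation, and consistency along it is the likely event~\eqref{eq:pinned}.

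\section{Conclusion}
\label{sec:conclusion}

The optimal distortion of a fully dynamic monotone embedding into HSTs is $\Theta(\ell)$, in general metrics as on the line.
Although a monotone procedure can never undo a merge, Theorem~\ref{thm:main} bounds its distortion in terms of the present alive set alone.
Our argument establishes existence, and it leaves open whether the same guarantee can be had with a moderate constant and with update time polynomial in $\ell$.

\appendix

\section*{Appendix}

\section{Proofs of Lemmas~\ref{lem:race} and~\ref{lem:collapse}}
\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
  Let $a_i^+$ and $a_i^-$ be the largest and smallest values of $a_i$ on $S$.
  Number the indices with $a_i^+>0$ so that $a_1^+\geq a_2^+\geq\cdots$.
  Among the indices with $a_i^+>\theta$, consider the one of smallest priority, say $i$.
  If $a_i^->\theta$, it wins throughout $S$.
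  Otherwise, $\theta\in[a_i^-,a_i^+)$, and $i$ has the smallest priority among $1,\ldots,i$.
  For a fixed $i$, this event has probability at most $\delta/i$.
  Summing over $i\leq M$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
  Put $r(w)=w$ for $w\in Z$.
  For $w\notin Z$, let $r(w)$ be the winner of a race with scores
  \begin{equation}
    a_z(w)=\max\Big\{0,\ 2-\frac{d(w,z)}{d(w,Z)}\Big\},\qquad z\in Z.
  \end{equation}
  The largest score is $1$, and the winner satisfies $d(w,r(w))\leq2d(w,Z)$.

  Put $\delta=\diam S$ and $D=\min_{w\in S}d(w,Z)$, so that always $\diam r(S)\leq\delta+4(D+\delta)$.
  If $D\leq\delta$, this is at most $9\delta$, and we are done.
  Otherwise, it is at most $9D$, and $S$ is disjoint from $Z$.
  For $w,w'\in S$ with $a_z(w)>0$, we have
  \begin{equation}
    a_z(w)-a_z(w')
    \leq\frac{d(w,z)+\delta}{d(w',Z)}-\frac{d(w,z)}{d(w,Z)}
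    =\frac{\delta}{d(w',Z)}+\frac{d(w,z)}{d(w,Z)}\cdot\frac{d(w,Z)-d(w',Z)}{d(w',Z)}
    \leq\frac{3\delta}{D}.
  \end{equation}
  By Lemma~\ref{lem:race}, the map $r$ is nonconstant on $S$ with probability at most $3(1+\ln|Z|)\delta/D$.
  Multiplying by $9D$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:scales}}
\label{app:scales}

Fix a minimum spanning tree of $L$.
At scale $s$, give an edge of length $x$ the weight $\min\{1,x/(\gamma s)\}$ if $x\leq s$, and the weight $0$ otherwise.
For one edge, the scales in $[x,x/\gamma]$ contribute at most $1+\log_2(1/\gamma)$ in total, and the larger scales contribute at most $2$.
The total weight over all edges and scales is therefore at most $k(3+\log_2(1/\gamma))$.

Now suppose that $N$ points have all pairwise distances in $(\gamma s,s]$.
By minimality of the tree, the tree path between any two of them uses only edges of length at most $s$.
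Its length exceeds $\gamma s$, so its weight at scale $s$ is at least $1$.
Order the $N$ points cyclically by a depth-first traversal.
The $N$ paths between consecutive points use each edge at most twice, so the tree has weight at least $N/2$ at this scale.
Dividing the total weight by $N/2$ gives the bound.\hfill$\square$

\end{document}
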